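# Tight Batch-to-Online Transformations under the Random-Order Model

Claude

*Autonomous unpublished manuscript*

## Abstract

We strengthen the batch-to-online transformation of Dong and Yoshida (2023) and its small-loss extension by Sakaue and Yoshida (2026). We first give a reduction that turns offline algorithms of low average sensitivity into an online algorithm with small-loss regret and at most $\log_2 n$ changes of solution. It needs no further stability assumption, and its leading term is optimal up to a constant factor. We then show that coresets give polynomially better rates than average sensitivity can. If $\gamma$-coresets of size $D\gamma^{-q}$ merely exist, where $q\ge2$, then every offline solver yields regret $\tilde O(D^{1/q}\mathrm{OPT}^{1-1/q}+D)$, which is optimal up to logarithmic factors. For $q=2$, this lowers the exponent of $\mathrm{OPT}$ in the general coreset-based reduction from $3/4$ to $1/2$. As applications, we obtain dimension-free regret $\tilde O(\sqrt{k\,\mathrm{OPT}}+k)$ for online $(k,z)$-clustering and online rank-$k$ approximation, under any fixed power $z\ge1$ of the distance.

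## 1 Introduction

The random-order model lies between stochastic and adversarial online learning. An adversary selects $n$ data points, and the learner sees them in a uniformly random order. A basic question is when a good offline algorithm gives a good online algorithm in this model.

Dong and Yoshida (2023) gave a general answer. Their main theorem converts a $(1+\epsilon)$-approximate algorithm of average sensitivity $\beta$ into an online algorithm with $\epsilon$-approximate regret $O(1+\sum_t\beta(t))$. They obtain such algorithms by sampling coresets: a sample of size $D\epsilon^{-q}$ has average sensitivity $O(D\epsilon^{-q-1}/t)$. Sakaue and Yoshida (2026) tune $\epsilon$ over time and bound the ordinary regret in terms of the offline optimum $\mathrm{OPT}$. Their theorem also assumes stability with respect to $\epsilon$, and their tuning rule uses the optimal value of every prefix. For coresets of size $D\epsilon^{-2}$, the resulting regret grows as $\mathrm{OPT}^{3/4}$.

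In this work, we improve both steps of this approach and prove lower bounds for both.

- **Average sensitivity.** Theorem 4.1 contains the theorem of Dong and Yoshida and gives small-loss bounds from their hypothesis alone. For average sensitivity $D\epsilon^{-q}/t$, the regret is $O(D^{1/(q+1)}\mathrm{OPT}^{q/(q+1)}+D\log n)$. This removes both extra requirements of Sakaue and Yoshida, and the logarithmic factor in their leading term. Theorem 4.3 shows that this term is optimal for every $q\ge1$.
- **Coresets.** Theorem 5.1 gets past that lower bound when coresets exist. It applies to any offline algorithm, however unstable, and never constructs a coreset. For coresets of size $D\epsilon^{-q}$, it improves the dependence of the approximate regret on $\epsilon$ from $\epsilon^{-q-1}$ to $\epsilon^{-q+1}$, up to logarithms. It improves the exponent of $\mathrm{OPT}$ from $(q+1)/(q+2)$ to $(q-1)/q$. Theorem 5.2 shows that this exponent is optimal.

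We apply the second result to online $(k,z)$-clustering and online low-rank matrix approximation. In both cases the regret is $\tilde O(\sqrt{k\,\mathrm{OPT}}+k)$ in every dimension, and the solution changes at most $\log_2 n$ times.

## 2 Related Works

**Average sensitivity and the random-order model.** Average sensitivity is due to Varma and Yoshida (2021). The works closest to ours are the two discussed above. Bernasconi et al. (2025) adapt stochastic algorithms to random order using blocks of doubling length, at an additive cost of $\tilde O(\sqrt n)$. We also use doubling, but small-loss bounds require avoiding that cost.

**Small-loss bounds.** In statistical learning, such bounds are classical for classes of finite pseudo-dimension (Li et al., 2001) and for smooth losses (Srebro et al., 2010). Sakaue (2026) proves optimal small-loss bounds for convex losses in adversarial order, including $O(d+\sqrt{d\,\mathrm{OPT}})$ for $\ell_1$ regression, and also treats submodular minimization. We claim no improvement for those two problems. Our reductions assume no convexity, smoothness, or finite pseudo-dimension.

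**Coresets and shattering.** Coresets are usually derived from bounds on dimension and total sensitivity (Langberg and Schulman, 2010; Feldman and Langberg, 2011) or on discrepancy (Karnin and Liberty, 2019). We argue in the opposite direction. An additive precedent is the comparison of type and infratype through cubes in coordinate projections (Talagrand, 1992; Mendelson and Vershynin, 2004). Our entropy bound adapts the separating-tree argument of Mendelson and Vershynin (2003) to multiplicative gaps and the Hellinger distance. Our bound on total sensitivity uses a weighted form of the diagonal obstruction to sparsification known as non-redundancy (see Brakensiek and Guruswami, 2025). For offset Rademacher averages, see Liang et al. (2015).

**Online clustering and matrix approximation.** In adversarial order, Cohen-Addad et al. (2021) study $k$-means, and Warmuth and Kuzmin (2008) give small-loss bounds for PCA with squared loss. Their bounds depend on the dimension. See also Gogate et al. (2026) for both problems. For i.i.d. data, Fefferman et al. (2016) and Bucarelli et al. (2023) give dimension-free risk bounds, which do not improve when the optimum is small.

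## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$. Hidden constants depend only on the fixed exponents $q$, $a$ and $z$. The notation $\tilde O$ also hides polylogarithmic factors, none of which involves the ambient dimension.

### 3.1 Offline Learning

A problem is given by a loss $\ell:\Theta\times\mathcal X\to[0,1]$. A dataset $X$ is a finite sequence in $\mathcal X$, with repetitions allowed. Put $\ell(\theta,X)=\sum_{x\in X}\ell(\theta,x)$ and $\mathrm{OPT}(X)=\min_\theta\ell(\theta,X)$. A randomized algorithm $\mathcal A$ is *$(1+\epsilon)$-approximate* if $\mathbb E\,\ell(\mathcal A(X),X)\le(1+\epsilon)\mathrm{OPT}(X)$ for all $X$.

### 3.2 Online Learning with Random-Order Model

A fixed dataset with optimal value $\mathrm{OPT}$ arrives in uniformly random order $x_1,\dots,x_n$. The learner chooses $\theta_t$ before seeing $x_t$. Its *$\epsilon$-approximate regret* is
$$\mathrm{Regret}_\epsilon(n)=\mathbb E\sum_{t=1}^n\ell(\theta_t,x_t)-(1+\epsilon)\mathrm{OPT}.$$
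The ordinary regret is $\mathrm{Regret}_0(n)$. The *inconsistency* is the number of $t$ with $\theta_t\ne\theta_{t+1}$. Our inconsistency bounds hold on every run.

### 3.3 Average Sensitivity

Let $X^{(i)}$ be $X$ with its $i$-th point removed. An algorithm $\mathcal A$ has *average sensitivity* $\beta$ if, for all $t\ge1$ and $X\in\mathcal X^t$,
$$\frac1t\sum_{i=1}^t\mathrm{TV}\big(\mathcal A(X),\mathcal A(X^{(i)})\big)\le\beta(t),$$
where $\mathrm{TV}$ is the total variation distance between the output distributions.

## 4 Batch-to-Online Transformation in the Random-Order Model

In this section, average sensitivity is our only stability assumption. We prove the following.

**Theorem 4.1.** *Let $\emptyset\ne E\subseteq[0,1]$. For each $\epsilon\in E$, let $\mathcal A_\epsilon$ be $(1+\epsilon)$-approximate with average sensitivity $\beta_\epsilon$. Then Algorithm 1 satisfies*
$$\mathrm{Regret}_0(n)=O\left(1+\sum_{t=1}^n\inf_{\epsilon\in E}\Big\{\epsilon\Big(\frac{\mathrm{OPT}}n+\frac1t\Big)+\beta_\epsilon(t)\Big\}\right).$$
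*If $E=\{\epsilon\}$, it also satisfies $\mathrm{Regret}_\epsilon(n)=O(1+\sum_{t\le n}\beta_\epsilon(t))$. It has inconsistency at most $\log_2n$, makes at most $2\log_2n$ offline calls, and needs neither $n$ nor any optimal value.*

The idea is to choose $\epsilon$ and to run $\mathcal A_\epsilon$ on disjoint parts of the stream. Deleting a training point then cannot change $\epsilon$. For $u\ge0$, define
$$\Psi_s(u)=\inf\{\epsilon u+\beta_\epsilon(b):\epsilon\in E,\ b\in[s]\}.$$

> **Algorithm 1: Conversion with a pilot solution**
>
> Play one arbitrary solution in rounds $1,2,3$. For $s=1,2,4,\dots$, before round $3s+1$:
> 1. Choose $(\epsilon_0,b_0)$ attaining $\Psi_s(0)$ within $s^{-2}$. Set $\theta'=\mathcal A_{\epsilon_0}(x_1,\dots,x_{b_0-1})$.
> 2. Set $\hat\mu=\big(1+\sum_{i=s+1}^{2s}\ell(\theta',x_i)\big)/s$.
> 3. Choose $(\epsilon_1,b_1)$ attaining $\Psi_s(\hat\mu)$ within $s^{-2}$.
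> 4. Compute $\mathcal A_{\epsilon_1}(x_{2s+1},\dots,x_{2s+b_1-1})$ and play it in rounds $3s+1,\dots,6s$.

We use the following form of the leave-one-out argument of Dong and Yoshida. Proofs omitted from the main text are in the appendix.

**Lemma 4.2.** *Let $\mathcal A$ be $(1+\epsilon)$-approximate with average sensitivity $\beta$, and let $y_1,\dots,y_N$ be a uniformly random ordering of $Y$. For $1\le b\le t\le N$,*
$$\mathbb E\,\ell\big(\mathcal A(y_1,\dots,y_{b-1}),y_t\big)\le(1+\epsilon)\frac{\mathrm{OPT}(Y)}N+\beta(b).$$

*Proof of Theorem 4.1.* Fix an epoch $s$ with $3s<n$ and a round $t$ in it. Write $\mu=\mathrm{OPT}/n$ and $\Psi=\Psi_s$. The function $\Psi$ is nonnegative, nondecreasing, concave and $1$-Lipschitz. Also, $\Psi(cu)\le\max\{1,c\}\Psi(u)$ for $c\ge0$. Define
$$\nu=\frac{1}{n-s}\sum_{i>s}\ell(\theta',x_i),\qquad \mu'=\frac{\mathrm{OPT}(x_{2s+1},\dots,x_n)}{n-2s}.$$
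Comparing with a fixed optimum of the whole dataset gives $\mathbb E\mu'\le\mu$. Comparing with $\theta'$ gives $\mu'\le\nu(n-s)/(n-2s)\le2\nu$.

Given $\theta'$ and $x_1,\dots,x_{2s}$, the remaining points are in uniformly random order. Lemma 4.2 therefore gives
$$\mathbb E\,\ell(\theta_t,x_t)\le\mathbb E\big[(1+\epsilon_1)\mu'+\beta_{\epsilon_1}(b_1)\big]\le\mu+\mathbb E\big[2\epsilon_1\nu+\beta_{\epsilon_1}(b_1)\big].\tag{1}$$
Put $w=\nu+1/s$. By the choice of $(\epsilon_1,b_1)$,
$$\begin{aligned}2\epsilon_1\nu+\beta_{\epsilon_1}(b_1)&\le\max\Big\{1,\frac{2\nu}{\hat\mu}\Big\}\max\Big\{1,\frac{\hat\mu}w\Big\}\big(\Psi(w)+s^{-2}\big)\\&\le\Big(2+\frac{2\nu}{\hat\mu}+\frac{\hat\mu}w\Big)\big(\Psi(w)+s^{-2}\big).\end{aligned}\tag{2}$$

Now condition only on $\theta'$ and $x_1,\dots,x_s$, which fixes $\nu$. The variable $Z=s\hat\mu-1$ is a sum of $s$ values in $[0,1]$ sampled without replacement. It has mean $s\nu$ and variance at most $s\nu$. If $\nu>0$, Chebyshev's inequality gives $\Pr[Z<s\nu/2]\le4/(s\nu)$. Hence $\nu/\hat\mu=s\nu/(1+Z)$ has conditional mean at most $2+4=6$, which also holds if $\nu=0$. The conditional mean of $\hat\mu/w$ is $1$. So the conditional mean of (2) is at most $15(\Psi(w)+s^{-2})$.

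Let $u=\mu+1/s$. Lemma 4.2, applied to the pilot, gives $\mathbb E\nu\le2\mu+\Psi(0)+s^{-2}$, so $\mathbb Ew\le2u+\Psi(0)$. By Jensen's inequality,
$$\mathbb E\Psi(w)\le\Psi(2u)+\Psi(0)\le3\Psi(u).$$
Writing $g(s)=\Psi_s(\mu+1/s)$, we conclude that
$$\mathbb E\,\ell(\theta_t,x_t)-\mu\le45g(s)+15s^{-2}.$$
The epoch has at most $3s$ rounds. Since $g$ is nonincreasing, $sg(s)\le2\sum_{s/2<i\le s}g(i)$. Summing over epochs gives $\mathrm{Regret}_0(n)\le93+270\sum_{i\le n}g(i)$, which implies the first bound.

If $E=\{\epsilon\}$, the first inequality in (1) bounds the expected loss by $(1+\epsilon)\mu+\min_{b\le s}\beta_\epsilon(b)+s^{-2}$. The same summation gives the second bound. Finally, there are at most $\log_2n$ epochs. ∎

**Remark 4.1.** Suppose $\beta_\epsilon(t)=\varphi(\epsilon)/t$ with $\varphi\ge1$, and let $\varphi^\star(u)=\inf_\epsilon\{\epsilon u+\varphi(\epsilon)\}$. Since $\varphi^\star(u+1)\le2\varphi^\star(u)$, our bound is $O(\sum_t\varphi^\star(t\,\mathrm{OPT}/n)/t)$. By concavity, this is $O(H_n\varphi^\star(\mathrm{OPT}/H_n))$, where $H_n=\sum_{t\le n}1/t$. This recovers the bound of Sakaue and Yoshida (2026) without their parameter-change assumption.

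For $\varphi(\epsilon)=D\epsilon^{-q}$ on $(0,1]$, we have $\varphi^\star(u)\le2D^{1/(q+1)}u^{q/(q+1)}+2D$. Summing directly gives
$$\mathrm{Regret}_0(n)=O\big(D^{1/(q+1)}\mathrm{OPT}^{q/(q+1)}+D\ln(2n)\big).\tag{3}$$
The leading term is smaller than theirs by a factor of order $(\ln n)^{1/(q+1)}$, and it cannot be reduced further.

**Theorem 4.3.** *Let $q\ge1$ and $6\le D\le L\le n$. There is a problem that has, for every $\epsilon\in(0,1]$, a $(1+\epsilon)$-approximate algorithm of average sensitivity $D\epsilon^{-q}/t$, and on which every online algorithm has*
$$\mathrm{Regret}_0(n)=\Omega\big(D^{1/(q+1)}L^{q/(q+1)}\big)$$
*for some dataset with $\mathrm{OPT}\le L$.*

Thus (3) is tight up to a constant factor over datasets with $\mathrm{OPT}\le L$ whenever $L\ge D\ln^{1+1/q}(2n)$.

## 5 Transformation without Average Sensitivity via Coreset

A *$\gamma$-coreset* of $X$ is a subset $Y\subseteq X$ with weights $w\ge0$ such that $\sum_{y\in Y}w(y)\ell(\theta,y)\in(1\pm\gamma)\ell(\theta,X)$ for all $\theta$. For $\gamma\in(0,1)$, let $m(\gamma)$ be the least positive integer such that every dataset has a $\gamma$-coreset of at most $m(\gamma)$ points. We show that a bound on $m$ makes the simplest doubling scheme nearly optimal.

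> **Algorithm 2: Conversion of an arbitrary offline algorithm $\mathcal A$**
>
> Play arbitrarily in round $1$. For $s=1,2,4,\dots$, compute $\mathcal A(x_1,\dots,x_s)$ and play it in rounds $2s,\dots,4s-1$.

Algorithm 2 makes at most $\log_2n$ offline calls and has inconsistency at most $\log_2n$.

**Theorem 5.1.** *Suppose $m(\gamma)\le D\gamma^{-q}$ for all $\gamma\in(0,1)$, where $D\ge1$ and $q\ge2$. Let $\mathcal A$ be any $(1+\epsilon)$-approximate algorithm with $\epsilon\ge0$, and put $L=(1+\epsilon)\mathrm{OPT}$. Then Algorithm 2 satisfies*
$$\mathrm{Regret}_\epsilon(n)=O\Big(D^{1/q}L^{1-1/q}\ln^{3/q}(eD+L)+D\ln(2D)\ln(2n)\Big).$$
*If $0<\epsilon\le1$, it also satisfies*
$$\mathrm{Regret}_{2\epsilon}(n)=O\big(D\epsilon^{1-q}\ln^2(2/\epsilon)\ln(2D/\epsilon)\ln(2n)\big).$$

**Theorem 5.2.** *Let $q\ge2$ and $2\le D\le L\le n$. There is a problem with $m(\gamma)\le D\gamma^{-q}$ on which every online algorithm has $\mathrm{Regret}_0(n)\ge D^{1/q}L^{1-1/q}/16$ for some dataset with $\mathrm{OPT}\le L$.*

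The proof of Theorem 5.1 uses two parameters. The first is the fat-shattering dimension (Kearns and Schapire, 1994) of $\ln\ell$, up to a change of scale.

**Definition 5.3.** Points $y_1,\dots,y_N$ are *$\gamma$-shattered* if there are levels $a_1,\dots,a_N>0$ such that, for each $I\subseteq[N]$, some $\theta$ satisfies
$$\ell(\theta,y_i)\ge(1+\gamma)a_i\quad(i\in I),\qquad\ell(\theta,y_i)\le a_i\quad(i\notin I).$$
Let $v(\gamma)$ be the maximum of $1$ and the largest such $N$.

The second parameter is the total sensitivity. Put $\sigma_X(x)=\sup_\theta\ell(\theta,x)/\ell(\theta,X)$, with $0/0=0$. Let $S\ge1$ be the least number such that $\sum_{x\in X}\sigma_X(x)\le S$ for all datasets of at most $n$ points. Clearly $S\le n$. Coresets control both parameters.

**Lemma 5.4.** *For $\gamma\in(0,1]$, we have $v(\gamma)\le2m(\gamma/6)$. Moreover, $S\le32\,m(1/2)$.*

These parameters in turn bound the Hellinger entropy of the solutions of small loss. For a dataset $X$ of at most $n$ points and $r>0$, let
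$$F_r=\{(\ell(\theta,x))_{x\in X}:\ell(\theta,X)\le r\}.$$
Square roots of vectors are taken coordinatewise.

**Lemma 5.5.** *Let $\gamma\in(0,1]$ and $P\subseteq F_r$. If $\|\sqrt f-\sqrt g\|_2\ge\gamma\sqrt r$ for all distinct $f,g\in P$, then*
$$\ln|P|=O\big(v(\gamma/50)\ln(2S/\gamma)\big).$$

The bound does not depend on $r$, and it holds at every accuracy $\gamma$. Chaining over the accuracies gives the polynomial gain. Define
$$\Phi(\eta)=\frac{\ln^2(2/\eta)\ln(2S/\eta)}{\eta}\ \sup_{\eta/800\le\gamma\le1}\gamma^2v(\gamma).$$

**Lemma 5.6.** *Let $y_1,\dots,y_s\in\mathcal X$ with $s\le n$, and let $\xi_1,\dots,\xi_s$ be independent uniform signs. For $\eta\in(0,1/2]$,*
$$\mathbb E\sup_\theta\sum_{i=1}^s(\xi_i-\eta)\ell(\theta,y_i)=O(\Phi(\eta)).$$

**Proposition 5.7.** *For any $(1+\epsilon)$-approximate $\mathcal A$ and $L=(1+\epsilon)\mathrm{OPT}$, Algorithm 2 satisfies*
$$\mathrm{Regret}_\epsilon(n)=O\Big(1+\sum_{j=1}^{\lfloor\log_2n\rfloor}\inf_{0<\eta\le1/2}\{\eta\,2^{-j}L+\Phi(\eta)\}\Big).\tag{4}$$
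*In particular, suppose $v(\gamma)\le D\gamma^{-q}\ln^a(eD/\gamma)$ on $(0,1]$, with $D\ge1$, $q\ge2$ and $a\ge0$. With $\lambda=\ln(eDS(1+L))$,*
$$\mathrm{Regret}_\epsilon(n)=O\big((D\lambda^{a+3})^{1/q}L^{1-1/q}+D\ln^a(eD)\ln(2S)\ln(2n)\big).\tag{5}$$

*Proof.* Fix an epoch $s$, so that $2s\le n$. Put $U_\theta=\sum_{i\le s}\ell(\theta,x_i)$ and $U'_\theta=\sum_{i\le s}\ell(\theta,x_{s+i})$. Swapping each pair $(x_i,x_{s+i})$ independently with probability $1/2$ preserves the law of the sequence. Applying Lemma 5.6 to each half gives
$$\mathbb E\sup_\theta\big[U'_\theta-U_\theta-\eta(U'_\theta+U_\theta)\big]=O(\Phi(\eta)).$$
Let $\hat\theta=\mathcal A(x_1,\dots,x_s)$. Comparing with a fixed optimum gives $\mathbb EU_{\hat\theta}\le sL/n$. Since $(1+\eta)/(1-\eta)\le1+4\eta$,
$$\mathbb EU'_{\hat\theta}\le(1+4\eta)sL/n+O(\Phi(\eta)).$$
By exchangeability, $\mathbb E\,\ell(\hat\theta,x_t)=\mathbb EU'_{\hat\theta}/s$ for every $t>s$. The epoch has at most $2s$ rounds, so it contributes $O(\eta sL/n+\Phi(\eta))$ to $\mathrm{Regret}_\epsilon(n)$. We may choose $\eta$ separately for each epoch, and the $j$-th largest $s$ is at most $n2^{-j}$. This proves (4).

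For (5), put $u=2^{-j}L$ and $\eta=\min\{1/2,(D\lambda^{a+3}/u)^{1/q}\}$. Then $\eta u\le(D\lambda^{a+3})^{1/q}u^{1-1/q}$, and these bounds form a geometric series in $j$. If $\eta<1/2$, then $1/\eta\le L^{1/q}$, so $\Phi(\eta)=O(D\eta^{1-q}\lambda^{a+3})=O(\eta u)$. Otherwise, $\Phi(\eta)=O(D\ln^a(eD)\ln(2S))$. Summing over $j$ proves (5). ∎

*Proof of Theorem 5.1.* Lemma 5.4 gives $v(\gamma)=O(D\gamma^{-q})$ and $S=O(D)$. The first claim is (5) with $a=0$. For the second, take $\eta=c\epsilon$ in every term of (4). Since $L\le2\,\mathrm{OPT}$, the terms containing $L$ contribute at most $\epsilon\,\mathrm{OPT}$ for a small enough absolute constant $c$. ∎

The parameter $v$ is well behaved under two operations, even when coreset size is not. The applications rely on this.

**Lemma 5.8.** *Let $\ell$ have parameter $v$, and let $\gamma\in(0,1]$.*

1. *For $z\ge1$, the parameter of $\ell^{z/2}$ at scale $\gamma$ is at most $v(\gamma/z)$.*
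2. *The parameter of the loss $\min_{j\in[p]}\ell(\theta_j,x)$ on $\Theta^p$ at scale $\gamma$ is $O\big(p\,v(\gamma)\ln^2(2p\,v(\gamma))\big)$.*

## 6 Online $(k,z)$-Clustering

### 6.1 Problem setup

Fix $z\ge1$. Points and centers lie in a ball of diameter $1$ in $\mathbb R^d$. A solution is a tuple $Z$ of $k$ centers, with loss $\ell(Z,x)=\min_{c\in Z}\|x-c\|_2^z$.

### 6.2 Method and results

We run Algorithm 2 with any offline clustering algorithm. The analysis needs coresets only for $k=1$ and $z=2$, after which Lemma 5.8 covers the general case.

**Theorem 6.1.** *With any $(1+\epsilon)$-approximate algorithm and $L=(1+\epsilon)\mathrm{OPT}$, Algorithm 2 has inconsistency at most $\log_2n$ and*
$$\mathrm{Regret}_\epsilon(n)=O\big(\sqrt{kL}\,\ln^{5/2}(ek+L)+k\ln^3(ek)\ln(2n)\big).$$
*For $0<\epsilon\le1$, it also has $\mathrm{Regret}_{2\epsilon}(n)=O(k\epsilon^{-1}\ln^5(ek/\epsilon)\ln(2n))$.*

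**Remark 6.1.** Dong and Yoshida (2023) obtain $\tilde O(k^5\epsilon^{-5z-15})$ for both approximate regret and inconsistency. For $k$-means with $d\ge\ln k$, the worst-case rate $\sqrt{kn}$ is necessary already for i.i.d. data (Bartlett et al., 1998). For $z\ge2$, an i.i.d. small-loss bound can also be approached by combining Srebro et al. (2010) with Bucarelli et al. (2023). That route needs smoothness of $u\mapsto|u|^z$ and does not cover $k$-median.

## 7 Online Low-Rank Matrix Approximation

### 7.1 Problem setup

Columns $x_t\in\mathbb R^d$ with $\|x_t\|_2\le1$ arrive one at a time. A solution is a rank-$k$ orthogonal projection $\Pi$, with loss $\|x-\Pi x\|_2^z$. The case $z=1$ is the loss stated by Dong and Yoshida, and $z=2$ is PCA. More generally, we allow $p\ge1$ projections, with loss $\min_{j\in[p]}\|x-\Pi_jx\|_2^z$.

### 7.2 Method and results

We again use Algorithm 2. The analysis needs the following consequence of Lemma 4 and Theorem 6 of Cohen et al. (2017). For every matrix $\mathbf A$ and $\gamma\in(0,1)$, some matrix $\mathbf C$ of $O(k\ln(2k)\gamma^{-2})$ rescaled columns of $\mathbf A$ satisfies
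$$\|\mathbf C-\Pi\mathbf C\|_F^2\in(1\pm\gamma)\|\mathbf A-\Pi\mathbf A\|_F^2\tag{6}$$
for all rank-$k$ orthogonal projections $\Pi$.

**Theorem 7.1.** *Fix $z\ge1$. With any $(1+\epsilon)$-approximate algorithm and $L=(1+\epsilon)\mathrm{OPT}$, Algorithm 2 has inconsistency at most $\log_2n$ and*
$$\mathrm{Regret}_\epsilon(n)=\tilde O\big(\sqrt{pkL}+pk\big).$$
*For $0<\epsilon\le1$, it also has $\mathrm{Regret}_{2\epsilon}(n)=\tilde O(pk/\epsilon)$.*

**Remark 7.1.** For $p=1$, Dong and Yoshida state approximate regret and inconsistency $\tilde O(k\epsilon^{-2})$. Our theorem also has an i.i.d. consequence, because an i.i.d. sample is in random order given its multiset. With an exact solver, a uniformly chosen iterate has expected excess risk $\tilde O(\sqrt{pk/n})$ for every fixed $z$. Bucarelli et al. (2023) obtain $\tilde O(\sqrt{pk^2/n})$ for general $z$, while Fefferman et al. (2016) obtain the sharper rate for $z=2$.

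## 8 Conclusion

We determined the optimal small-loss exponent under two hypotheses on the offline problem. It is $q/(q+1)$ for average sensitivity $D\epsilon^{-q}/t$ with $q\ge1$, and $(q-1)/q$ for coresets of size $D\epsilon^{-q}$ with $q\ge2$. Both are attained with logarithmically many offline calls and changes of solution. We leave open the optimal logarithmic factors in Theorem 5.1 and the optimality of the additive term in (3).

## A Proofs for Section 4

### Proof of Lemma 4.2

Let $Y_b=(y_1,\dots,y_b)$. For each $i\le b$, the pair $(Y_b^{(i)},y_i)$ has the same law as $(Y_{b-1},y_t)$. Since losses lie in $[0,1]$,
$$\mathbb E\,\ell(\mathcal A(Y_{b-1}),y_t)=\frac1b\sum_{i=1}^b\mathbb E\,\ell(\mathcal A(Y_b^{(i)}),y_i)\le\frac1b\,\mathbb E\,\ell(\mathcal A(Y_b),Y_b)+\beta(b).$$
Now apply the approximation guarantee. Comparing with a fixed optimum of $Y$ gives $\mathbb E\,\mathrm{OPT}(Y_b)\le b\,\mathrm{OPT}(Y)/N$, which completes the proof. ∎

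### Proof of Theorem 4.3

**The problem.** Let $r=\lfloor(L/D)^{1/(q+1)}\rfloor$ and $N=\lfloor Dr^q/6\rfloor$. Then $N\ge Dr^q/12$ and $Nr\le L$. The inputs are the pairs $(j,y)\in[N]\times\{0,1,*\}$, together with a null point whose loss is always zero. We call $j$ the block of $(j,y)$. Let $\Theta=\{0,1,\bot\}^N$ and
$$\ell(\theta,(j,y))=\tfrac12\big(1+c(\theta_j,y)\big).$$
Here $c(\bot,y)=1/r$ for all $y$. For bits $b,b'$, we set $c(b,*)=0$ and $c(b,b')=\mathbb I\{b\ne b'\}$.

**Approximation.** For $\epsilon\ge1/r$, the constant output $(\bot,\dots,\bot)$ is $(1+\epsilon)$-approximate and has average sensitivity zero.

For $\epsilon<1/r$, we treat the blocks independently, using a version of the power mechanism (Epasto et al., 2020) with exponent $p=2/(\epsilon r)$. In a block with $t_j$ points, let $C_a$ be the total $c$-cost of action $a\in\{0,1,\bot\}$. If some $C_a$ is zero, choose the first such action. Otherwise choose $a$ with probability proportional to $C_a^{-p}$. In the latter case,
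$$\mathbb EC_a\le(\mathbb EC_a^p)^{1/p}=\Big(3\Big/\sum_aC_a^{-p}\Big)^{1/p}\le3^{1/p}\min_aC_a\le(1+\epsilon r)\min_aC_a.$$
Since $\min_aC_a\le t_j/r$, the expected $c$-cost is at most $\min_aC_a+\epsilon t_j$ in both cases. The loss of the block is $(t_j+C_a)/2$, so the algorithm is $(1+\epsilon)$-approximate.

**Average sensitivity.** For a point $y$ in a block, let $\rho_y=\max_{a:C_a>0}c(a,y)/C_a$. These numbers sum to at most $3$ over the block. We claim that deleting $y$ changes the output by at most $p\rho_y$ in total variation.

This is clear if $\rho_y=1$. If $\rho_y<1$, the set of zero-cost actions is unchanged. If that set is nonempty, the output is unchanged. If it is empty, each weight $C_a^{-p}$ grows by a factor in $[1,(1-\rho_y)^{-p}]$. Each probability then keeps at least a $(1-\rho_y)^p\ge1-p\rho_y$ fraction of its value, which proves the claim.

Deleting a null point changes nothing. The sum over all deletions is therefore at most
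$$3pN=\frac{6N}{\epsilon r}\le\frac{Dr^{q-1}}\epsilon\le D\epsilon^{-q}.$$

**Regret.** Give block $j$ one point $(j,b_j)$ and $r-1$ copies of $(j,*)$, where the $b_j$ are independent uniform bits. Add null points to reach length $n$. Then $\mathrm{OPT}=Nr/2\le L$.

Condition on the history, on $\theta_t$, and on $x_t$ belonging to a given block $j$ whose bit has not appeared. With probability at least $1/r$, the point $x_t$ carries that bit, which is still uniform. Every action therefore has expected $c$-cost at least $1/(2r)$. Each block has $(r+1)/2$ such rounds in expectation. The regret averaged over the bits is thus at least $N/8$, and some choice of bits attains this. Finally, $N\ge2^{-q}D^{1/(q+1)}L^{q/(q+1)}/12$. ∎

## B Proofs for Section 5

### Proof of Theorem 5.2

Let $N=\lfloor L/2\rfloor$ and $\delta=(D/L)^{1/q}$. The inputs are a null point and the pairs $(j,b)\in[N]\times\{0,1\}$. For $\theta\in\{0,1\}^N$, put
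$$\ell(\theta,(j,b))=\tfrac12\big(1+\delta\,\mathbb I\{\theta_j\ne b\}\big).$$
If $\gamma\ge\delta$, any one non-null point, weighted by the number of non-null points, is a $\gamma$-coreset. If $\gamma<\delta$, merging duplicates gives an exact coreset of size at most $2N\le D\delta^{-q}\le D\gamma^{-\!q}$.

Take one point $(j,b_j)$ for each $j$, with independent uniform bits, and pad with null points. Then $\mathrm{OPT}=N/2$. The learner mispredicts each bit with probability $1/2$, so its average regret is $N\delta/4\ge L\delta/16$. ∎

### Proof of Lemma 5.4

Positive real weights can be approximated by rational ones, and rational weights can be represented by repetitions, up to scaling. Hence every finite weighted set has a $\gamma'$-coreset of size at most $m(\gamma)$ whenever $\gamma'>\gamma$.

**Shattering.** Suppose that $N\ge2m(\gamma/6)$ points $y_i$ are $\gamma$-shattered with levels $a_i$. Let $K$ be the convex hull of the $2^N$ witness vectors $(\ell(\theta,y_i)/a_i)_i$. For any $c\in\mathbb R^N$, the witness $g$ for $I=\{i:c_i>0\}$ satisfies $\langle c,g\rangle\ge\langle c,h\rangle$ for all $h\in[1,1+\gamma]^N$. By the separation theorem, $K$ contains this cube.

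Give $y_i$ the weight $1/a_i$, and fix $\gamma'\in(\gamma/6,\gamma/5)$. A coreset gives a vector $w\ge0$ with at most $N/2$ nonzero entries such that
$$\langle w,g\rangle\in(1\pm\gamma')\langle\mathbf 1,g\rangle$$
for all witness vectors $g$. By linearity, this holds for all $g\in K$.

Consider $\mathbf 1$, and the vector that equals $1$ on the support of $w$ and $1+\gamma$ elsewhere. Both lie in $K$, and they have the same inner product with $w$. Therefore $(1-\gamma')(1+\gamma/2)\le1+\gamma'$. This forces $\gamma'\ge\gamma/5$, a contradiction.

**Total sensitivity.** Fix $X=(x_i)_i$, and discard the points with $\sigma_i:=\sigma_X(x_i)=0$. Choose $\theta_i$ with $p_i:=\ell(\theta_i,x_i)/\ell(\theta_i,X)\ge\sigma_i/2$, and define
$$M_{ij}=\frac{\ell(\theta_i,x_j)}{p_j\,\ell(\theta_i,X)}.$$
Then $M_{ii}=1$ and $\sum_jp_jM_{ij}=1$. Put each $j$ in a set $J$ independently with probability $p_j/8$, and let
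$$I=\Big\{i\in J:\sum_{j\in J\setminus\{i\}}M_{ij}\le1/4\Big\}.$$
By independence and Markov's inequality, $\Pr[i\in I]\ge p_i/16$. Fix an outcome with $|I|\ge\sum_i\sigma_i/32$.

Give the points $x_j$, $j\in I$, the weights $1/p_j$. A $0.51$-coreset gives $w\ge0$ with at most $m(1/2)$ nonzero entries such that
$$0.49\le\sum_{j\in I}w_jM_{ij}\le1.51\cdot\tfrac54<1.9\qquad(i\in I).$$
The upper bound implies $w_i<1.9$ for all $i$. If some $w_i$ were zero, the $i$-th sum would be at most $1.9/4<0.49$. So every entry is nonzero, and $|I|\le m(1/2)$. ∎

### Proof of Lemma 5.5

It suffices to treat finite $P$ with $M=|P|\ge2$. Steps 2 and 3 follow the scheme of Mendelson and Vershynin (2003), on a geometric grid.

**Step 1: reducing the number of coordinates.** Let $\pi_i$ be the probability distribution proportional to $\sigma_X(x_i)$. Every $f\in F_r$ satisfies $f_i\le r\sigma_X(x_i)\le rS\pi_i$. Draw $N=\lceil32S\gamma^{-2}\ln M\rceil$ indices $i_1,\dots,i_N$ independently from $\pi$, and set
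$$u_f(j)=\frac{f_{i_j}}{rS\pi_{i_j}}\in[0,1].$$
Then $\mathbb Eu_f(j)\le1/S$. For distinct $f,g\in P$, we have $\mathbb E(\sqrt{u_f(j)}-\sqrt{u_g(j)})^2\ge\gamma^2/S$.

Write $\|h\|_N^2=N^{-1}\sum_jh(j)^2$. By Chernoff's bounds, each of the inequalities
$$\|\sqrt{u_f}\|_N^2\le\frac2S,\qquad\|\sqrt{u_f}-\sqrt{u_g}\|_N^2\ge\frac{\gamma^2}{2S}$$
fails with probability at most $e^{-\gamma^2N/(8S)}\le M^{-4}$. By a union bound, we can fix indices for which all of them hold.

Let $\tau=\gamma/(4\sqrt S)$ and $h_f=\max\{\sqrt{u_f},\tau\}$. This changes each coordinate of a difference by at most $\tau$, so
$$\|h_f\|_N^2\le\frac5{2S},\qquad\|h_f-h_g\|_N^2\ge\frac{\gamma^2}{5S}.\tag{7}$$
Put $\delta=\gamma/100$ and $K_f(j)=\lfloor\delta^{-1}\ln(h_f(j)/\tau)\rfloor$. These integers lie in $\{0,\dots,Q\}$, where $Q=\lfloor\delta^{-1}\ln(1/\tau)\rfloor\le400\sqrt S\gamma^{-2}$.

**Step 2: splitting.** We claim that for every $B\subseteq P$ with $|B|\ge2$, there are a coordinate $j$ and an integer $\kappa$ such that
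$$B_-=\{f\in B:K_f(j)<\kappa\},\qquad B_+=\{f\in B:K_f(j)>\kappa\}$$
are nonempty and $\sqrt{|B_-|}+\sqrt{|B_+|}\ge\sqrt{|B|}$.

Let $f,g$ be independent and uniform in $B$. They differ with probability at least $1/2$, so (7) gives
$$\frac1N\sum_j\operatorname{Var}h_f(j)=\tfrac12\mathbb E\|h_f-h_g\|_N^2\ge\frac{\gamma^2}{20S}\ge\frac{\gamma^2}{50}\mathbb E\|h_f\|_N^2.$$
Hence for some $j$, the variable $H=h_f(j)$ satisfies
$$\operatorname{Var}H\ge\frac{\gamma^2}{50}\,\mathbb EH^2.\tag{8}$$

Suppose that no $\kappa$ works for this $j$. Let $\kappa_0$ be an integer median of $K=K_f(j)$, and put $T_i=\Pr[K>\kappa_0+i]\le1/2$ for $i\ge0$. The failure of $\kappa=\kappa_0+i+1$ means that $T_{i+1}=0$ or
$$\sqrt{T_{i+1}}<1-\sqrt{1-T_i}\le T_i.$$
In both cases $T_{i+1}\le T_i/2$. The same argument applies to the lower tail, so $\Pr[|K-\kappa_0|=i]\le2^{1-i}$.

Let $b=\tau e^{\kappa_0\delta}$. Since $\kappa_0$ is a median, $\mathbb EH^2\ge b^2/2$. When $|K-\kappa_0|=i$, we have $|H-b|\le b\delta(i+1)e^{(i+1)\delta}$. Using $\delta\le1/100$,
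$$\operatorname{Var}H\le\mathbb E(H-b)^2\le4b^2\delta^2\sum_{l\ge1}l^2\Big(\frac{e^{2\delta}}2\Big)^l\le27b^2\delta^2\le54\delta^2\,\mathbb EH^2.$$
This contradicts (8) and proves the claim.

**Step 3: counting.** Consider pairs $(J,\kappa)$ with $J\subseteq[N]$ and $\kappa\in\mathbb Z^J$. Say that $B$ *realizes* such a pair if, for each $I\subseteq J$, some $f\in B$ has $K_f(j)>\kappa_j$ on $I$ and $K_f(j)<\kappa_j$ on $J\setminus I$. Let $R(B)$ count the realized pairs, including the empty pair.

We show $R(B)\ge\sqrt{|B|}$ by induction. This is clear for singletons. Otherwise split $B$ at a coordinate $j$ as in Step 2. Every pair realized by $B_-$ or $B_+$ is realized by $B$. A pair realized by both cannot involve $j$, since its level there would be both below and above the splitting level. Adjoining $j$ with the splitting level gives a pair realized by $B$ and by neither part. This map is injective. Hence $R(B)\ge R(B_-)+R(B_+)\ge\sqrt{|B|}$.

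Suppose that $P$ realizes $(J,\kappa)$. Then each $\kappa_j$ lies in $[Q]$, and
$$K_f(j)<\kappa_j\ \Rightarrow\ u_f(j)\le\tau^2e^{2\kappa_j\delta},\qquad K_f(j)>\kappa_j\ \Rightarrow\ u_f(j)\ge\tau^2e^{2(\kappa_j+1)\delta}.$$
Since $e^{2\delta}\ge1+\gamma/50$, the points $(x_{i_j})_{j\in J}$ are $(\gamma/50)$-shattered. So $|J|\le v:=v(\gamma/50)$, and
$$\sqrt M\le R(P)\le\sum_{i\le v}\binom{NQ}i\le\big(e(1+NQ/v)\big)^v.$$
Put $y=(\ln M)/v$ and $C=14000\,S^{3/2}\gamma^{-4}$. Then $NQ/v\le Cy$, so
$$y/2\le1+\ln(1+Cy)\le1+\ln(4C)+y/4.$$
Thus $y=O(\ln(2S/\gamma))$. ∎

### Proof of Lemma 5.6

Let $W=\eta\Phi(\eta)$, which we may assume finite, and define $F_r$ on $y_1,\dots,y_s$. Put $\gamma_j=2^{-j}$, and choose $J$ with $\eta/16<\gamma_J\le\eta/8$.

Fix $r$ with $F_r\ne\emptyset$. For $0\le j\le J$, take a maximal $\gamma_j\sqrt r$-separated set $P_j\subseteq F_r$ for the distance $\|\sqrt f-\sqrt g\|_2$. Let $f^{(j)}\in P_j$ be nearest to $f$. Using Cauchy–Schwarz and the fact that all entries lie in $[0,1]$,
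$$\|f-f^{(J)}\|_1\le2\gamma_Jr\le\frac{\eta r}4,\qquad\|f^{(j)}-f^{(j-1)}\|_2\le6\gamma_j\sqrt r,\qquad\|f^{(0)}\|_2\le\sqrt r.$$

For $M$ vectors $u$ of Euclidean norm at most $\rho$, Hoeffding's inequality and a union bound show that $\max_u|\langle\xi,u\rangle|$ has $L_4$ norm $O(\rho\sqrt{\ln(2M)})$. Let $Z_r=\max_{f\in F_r}|\langle\xi,f^{(J)}\rangle|$. There are at most $|P_j||P_{j-1}|$ increments at level $j$. Telescoping and Lemma 5.5 therefore give
$$(\mathbb EZ_r^4)^{1/4}=O\Big(\sqrt r\sum_{j=0}^J\gamma_j\sqrt{\ln(2|P_j|)}\Big)=O(\sqrt{rW}).$$
Here we used $J+1=O(\ln(2/\eta))$ and $\gamma_j/50\ge\eta/800$. Set $Z_r=0$ when $F_r$ is empty.

Every $f\in F_r$ satisfies $\langle\xi,f\rangle\le Z_r+\eta r/4$. Let $r_i=2^iW/\eta^2$. A loss vector $f$ has either $\|f\|_1\le r_0$, or $r_i/2<\|f\|_1\le r_i$ for some $i\ge1$. Hence
$$\sup_f\big(\langle\xi,f\rangle-\eta\|f\|_1\big)\le Z_{r_0}+\frac{\eta r_0}4+\sum_{i\ge1}\Big(Z_{r_i}-\frac{\eta r_i}4\Big)_+.$$
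The first two terms have expectation $O(W/\eta)$. Since $(Z-b)_+\le Z^4/b^3$ for $b>0$, the $i$-th summand has expectation $O(W^2/(\eta^3r_i))=O(2^{-i}W/\eta)$. The total is $O(W/\eta)=O(\Phi(\eta))$. ∎

### Proof of Lemma 5.8

For the first part, a ratio of $1+\gamma$ between values of $\ell^{z/2}$ is a ratio of $(1+\gamma)^{2/z}\ge1+\gamma/z$ between values of $\ell$.

The second part follows the argument of Attias and Kontorovich (2024). It uses this theorem of Alon et al. (2021): if a class of partial binary functions on $N\ge2$ points has VC dimension at most $v$, where $v\ge1$, then some family of $N^{O(v\log N)}$ total binary functions contains an extension of every member.

Suppose that the minimum loss $\gamma$-shatters $y_1,\dots,y_N$ with levels $a_i$. Associate with $\theta\in\Theta$ the partial function that equals $0$ where $\ell(\theta,y_i)\le a_i$ and $1$ where $\ell(\theta,y_i)\ge(1+\gamma)a_i$. This class has VC dimension at most $v(\gamma)$.

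If $(\theta_1,\dots,\theta_p)$ witnesses $I\subseteq[N]$, then the indicator of $I$ is the pointwise minimum of the $p$ corresponding extensions. So $2^N\le N^{O(p\,v(\gamma)\log N)}$, which gives the claim. ∎

## C Proofs for Section 6

### Proof of Theorem 6.1

We first recall the standard sampling bound for one center and squared distance. Translate a dataset of $t$ points so that its mean is zero, and let $\rho^2=t^{-1}\sum_x\|x\|^2$. If $\rho=0$, one point is an exact coreset. Otherwise $\|x-c\|^2=\langle\phi(x),\psi(c)\rangle$, where
$$\phi(x)=\Big(1,\frac{\|x\|^2}{\rho^2},\frac{\sqrt2\,x}\rho\Big),\qquad\psi(c)=\big(\|c\|^2,\rho^2,-\sqrt2\,\rho c\big).$$
We have $\sum_x\|\phi(x)\|=2t$ and $t\|\psi(c)\|=\sum_x\|x-c\|^2$.

Sample $m$ points independently with probabilities $\pi(x)=\|\phi(x)\|/(2t)$. The average of $\phi(x)/\pi(x)$ estimates $\sum_x\phi(x)$ with mean squared error at most $4t^2/m$. By Cauchy–Schwarz, some outcome is a $(2/\sqrt m)$-coreset. Thus $m(\gamma)\le\lceil4\gamma^{-2}\rceil$ for this loss. Lemmas 5.4 and 5.8 now show that $(k,z)$-clustering has
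$$v(\gamma)=O\big(k\gamma^{-2}\ln^2(ek/\gamma)\big).$$

We next bound $S$, following Langberg and Schulman (2010) and Varadarajan and Xiao (2012). Let $Z^*$ be optimal for $X$, and let $x$ belong to its cluster $C$ with center $c$. For $y\in C$ and any $Z$,
$$\operatorname{dist}(x,Z)\le\|x-c\|+\|c-y\|+\operatorname{dist}(y,Z).$$
Raising this to the power $z$ and averaging over $y\in C$ gives
$$\ell(Z,x)\le3^{z-1}\Big(\ell(Z^*,x)+\frac{\ell(Z^*,C)}{|C|}+\frac{\ell(Z,X)}{|C|}\Big).$$
Divide by $\ell(Z,X)\ge\ell(Z^*,X)$, take the supremum over $Z$, and sum over $x$. This yields $S\le3^{z-1}(k+2)$. If $\ell(Z^*,X)=0$, the first two terms vanish and the same bound holds.

The first regret bound is now (5) with $q=a=2$ and $D=O(k)$. The second follows from (4) with $\eta$ a small constant multiple of $\epsilon$, as in Theorem 5.1. ∎

## D Proofs for Section 7

### Proof of Theorem 7.1

By (6), the loss with $p=1$ and $z=2$ has $m(\gamma)=O(k\ln(2k)\gamma^{-2})$. By Lemmas 5.4 and 5.8, the loss for general $p$ and $z$ has
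$$v(\gamma)\le D\gamma^{-2}\ln^2(eD/\gamma)\qquad\text{with }D=O(pk\ln(2k)).$$
We may assume $L\le n$, since otherwise the approximate regret is negative. Using $S\le n$ in (5) gives $\mathrm{Regret}_\epsilon(n)=\tilde O(\sqrt{pkL}+pk)$.

For $0<\epsilon\le1$, we have $L\le2\,\mathrm{OPT}$ and $\mathrm{Regret}_{2\epsilon}(n)=\mathrm{Regret}_\epsilon(n)-\epsilon\,\mathrm{OPT}$. The second bound follows from $\sqrt{B\,\mathrm{OPT}}\le\epsilon\,\mathrm{OPT}+B/(4\epsilon)$ with $B=\tilde O(pk)$. ∎
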